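# On high dimensional one-sample tests based on tetrads of interpoint distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saha, Sarkar and Ghosh (2017) showed that sign-flip tests based on interpoint distances are consistent when the sample size $n$ is fixed and the dimension $d$ grows. They assumed bounded fourth moments, weakly dependent coordinates and a location $\theta$ with $\|\theta\|^2$ at least of order $d$. We assume only that the observations are i.i.d. and symmetric about $\theta$, and we measure the noise by the tetrad $D=(X_1-X_2)'(X_3-X_4)$, a contrast of four squared distances. We construct a level $\alpha$ test, free of tuning parameters, that has power at least $1-\beta$ in every dimension once $n/\log\{e/(\alpha\beta)\}$ exceeds a universal multiple of either $\max\{1,\operatorname{med}|D|/\|\theta\|^2\}$ or $P(|D|\le\|\theta\|^2)^{-2}$. For $\alpha,\beta\le1/4$, both bounds are of optimal order in the worst case over the noise. If $\theta'(X_1-\theta)=O_P(\|\theta\|^2)$, we also show that $\liminf_{d}P(|D|\le\|\theta\|^2)>0$ is necessary and sufficient for nontrivial limiting power at some fixed $n$, within a class of tests that includes all those based on ranks of interpoint distances.

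**Keywords** central symmetry, HDLSS data, high dimensional consistency, minimax rate, sign-flip test, U-statistic.

## 1 Introduction

Consider observations $X_i=\theta+\varepsilon_i$ ($i=1,\ldots,n$) in $\mathbb R^d$, where the $\varepsilon_i$ are i.i.d. and $\varepsilon_i\stackrel{\mathcal D}{=}-\varepsilon_i$. We wish to test $H_0:\theta=0$ against $H_1:\theta\ne0$ at a level $\alpha\in(0,1)$. For high dimension, low sample size (HDLSS) data, Saha et al. (2017) proposed the statistics

$$T^d_\phi=\binom n2^{-1}\sum_{i<j}\left[\phi\Big(\frac{\|X_i+X_j\|}{\sqrt d}\Big)-\phi\Big(\frac{\|X_i-X_j\|}{\sqrt d}\Big)\right],$$

where $\phi$ is strictly increasing, and calibrated them by flipping the signs of the observations. Their Theorem 1 concerns a fixed $n$ with $2^{n-1}\ge1/\alpha$. It says that the power tends to 1 as $d\to\infty$ under three conditions: uniformly bounded fourth moments (A1), weak dependence among the coordinates (A2), and $\liminf\|\theta\|^2/d>0$.

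Weaker signals are known to be detectable in particular models. For normal data with covariance matrix $\Sigma$, the smallest uniformly detectable $\|\theta\|^2$ is of order $\sqrt{\operatorname{tr}\Sigma^2}/n$. See Baraud (2002) and Blanchard and Fermanian (2021), the latter of which also treats bounded data. The test of Chen and Qin (2010) works at this scale under moment conditions. Wang and Xu (2019) studied its randomization version, and Li (2023) allowed a fixed sample size. Wang et al. (2015) used spatial signs to deal with heavy tailed elliptic distributions, and Zhao and Feng (2026) calibrated that test for general scatter matrices. Dobriban (2022) and Kim et al. (2022) gave general conditions for the power of randomization tests in terms of the fluctuations of the chosen statistic. For estimation, Novikov et al. (2023) showed that symmetry can replace moments in product-type and elliptic models.

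The benchmark $\sqrt{\operatorname{tr}\Sigma^2}$ is half the root mean square of the tetrad $D=(X_1-X_2)'(X_3-X_4)$. In this article, we show that for a suitable test this root mean square can be replaced by the median of $|D|$, or by any other fixed quantile, for every symmetric noise distribution. We know of no published guarantee of this kind. It needs no moments, no density and no condition on the dependence among the coordinates. It can also give a faster rate than the normal theory benchmark, even when the benchmark is computed after discarding any fixed fraction of the population.

The test and its finite sample power are presented in Section 2. Section 3 deals with growing dimension. There we extend the theorem of Saha et al. (2017), give a necessary and sufficient condition for detection within a class of distance-based tests, and prove lower bounds. Some examples are analyzed in Section 4, and Section 5 contains closing remarks. The proofs are collected in the Appendix.

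## 2 A test based on tetrads of distances

The tetrad does not depend on $\theta$, and it is a function of interpoint distances:

$$2D=\|X_1-X_4\|^2+\|X_2-X_3\|^2-\|X_1-X_3\|^2-\|X_2-X_4\|^2 .$$

Write $H(h)=P(|D|\le h)$. The next lemma relates $H$ to more familiar quantities. Part (a) is the decoupling argument used by Costello et al. (2006), and part (c) is a simple form of an inequality of Alon and Yuster (1995).

**Lemma 1.** *(a) For measurable $f_1,f_2$ and $h\ge0$, we have $H(4h)\ge P\big(|\varepsilon_1'\varepsilon_2+f_1(\varepsilon_1)+f_2(\varepsilon_2)|\le h\big)^4$.*

*(b) Suppose that the law of $\varepsilon_1$ is $\pi Q+(1-\pi)Q'$, where $Q$ has covariance matrix $\Sigma$ and any mean, and $Q'$ is arbitrary. Then $H(3\sqrt{\operatorname{tr}\Sigma^2})\ge\pi^4/2$.*

*(c) For $h>0$ and integers $k\ge1$, we have $H(kh)\le(2k+1)H(h)$.*

To avoid moments, it is natural to clip the inner products $X_i'X_j=(\|X_i+X_j\|^2-\|X_i-X_j\|^2)/4$. However, clipping can reverse the signal. If $d=1$ and $\varepsilon_i=\pm1$, then

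$$E\tanh(X_1X_2)=\theta^2\{\tanh'(1)+\tanh''(1)\}+O(\theta^4),$$

which is negative for small $\theta\neq0$. Our construction rests on the fact that, after suitable weighting, any such loss reappears as signal in a second statistic.

Let $n\ge2$ and $m=\lfloor n/2\rfloor$. Put $Y_i=X_{2i-1}+X_{2i}$ and $Z_i=X_{2i-1}-X_{2i}$ for $i\le m$. The use of pairwise sums is in the spirit of Hodges and Lehmann (1963). Define $\psi_t(u)=\tanh(u/t)$ for $t>0$, $\psi_0(u)=\operatorname{sign}(u)$ with $\operatorname{sign}(0)=0$, and $\chi_t=1-\psi_t^2$. Set

$$\widehat W_i(t)=\frac1{m^2}\sum_{k,l=1}^m\chi_t(Y_i'Y_k)\chi_t(Y_k'Y_l),\qquad A_{ij}(t)=\frac1m\sum_{k=1}^m\psi_t(Y_i'Y_k)\psi_t(Y_j'Y_k).$$

We use the observed tetrads as clipping scales. Let $\operatorname{ave}_t$ denote the average over the values $t=|Z_k'Z_l|$, $k\ne l$, and define

$$B^{(1)}_{ij}=\operatorname{ave}_t\big[\widehat W_i(t)\widehat W_j(t)\psi_t(Y_i'Y_j)\big],\qquad B^{(2)}_{ij}=\operatorname{ave}_tA_{ij}(t),\qquad B^{(3)}_{ij}=A_{ij}(0).$$

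Our test statistic is $T=\max\{S_0,S_1,S_2,S_3\}$, where

$$S_0=\binom n2^{-1/2}\sum_{i<j\le n}\operatorname{sign}(X_i'X_j),\qquad S_r=\frac{\sum_{i<j\le m}B^{(r)}_{ij}}{\big\{\sum_{i<j\le m}(B^{(r)}_{ij})^2\big\}^{1/2}}\quad(r=1,2,3).$$

We take $S_r=0$ if $m=1$ or if the denominator vanishes. The statistic $T$ depends only on the distances $\|X_i\pm X_j\|$, $i<j$. It is unchanged by rotations and by a common change of scale.

For any statistic $S$ and $a\in\{-1,1\}^n$, let $S(a)$ be its value on the sample $a_1X_1,\ldots,a_nX_n$. The *test based on $S$* rejects $H_0$ when the p-value $2^{-n}\#\{a:S(a)\ge S\}$ is at most $\alpha$. Under $H_0$, sign changes preserve the law of the sample, so this test has level $\alpha$ for every symmetric noise distribution.

**Lemma 2.** *The test based on $T$ rejects $H_0$ whenever $T\ge e\{2+\log(1/\alpha)\}$. The same is true with $S_3$ in place of $T$.*

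For $\theta\ne0$, define the signal index

$$\Gamma=\max\Big\{H^2(\|\theta\|^2),\ \sup_{h\ge\|\theta\|^2}H^{11}(h)\frac{\|\theta\|^2}{h}\Big\}.$$

**Theorem 1.** *There are universal constants $C,c>0$ such that the following holds for all $n$, $d$, $\alpha$, $\theta\ne0$ and every symmetric noise distribution. If $n\Gamma\ge C\log(e/\alpha)$, the power of the test based on $T$ is at least $1-e^{-cn\Gamma}$. The same statement holds for the test based on $S_3$, with $\Gamma$ replaced by $H^2(\|\theta\|^2)$.*

In particular, take $h=\max\{\|\theta\|^2,\operatorname{med}|D|\}$. For a universal constant $C'$, the power of the test based on $T$ is then at least $1-\beta$ as soon as

$$n\ \ge\ C'\min\left[\frac1{H^2(\|\theta\|^2)},\ \max\Big\{1,\frac{\operatorname{med}|D|}{\|\theta\|^2}\Big\}\right]\log\frac e{\alpha\beta}.\tag{1}$$

## 3 High dimensional consistency and optimality

From now on, limits are taken as $d\to\infty$ with $\alpha$ fixed. The noise distribution and $\theta\neq0$ may depend on $d$ in any way.

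**Theorem 2.** *Suppose that $2^{n-1}\ge1/\alpha$, and let $\phi$ be strictly increasing.*

*(a) Let $n$ be fixed. If $P(X_1'X_2>0)\to1$, the powers of the tests based on $T$ and $T^d_\phi$ tend to 1. If $2^{n-2}<1/\alpha$, this condition is also necessary for the power of the test based on $T^d_\phi$ to tend to 1.*

*(b) Let $n=n_d$ be bounded or unbounded. The power of the test based on $T$ tends to 1 if*

$$X_1'X_2-\|\theta\|^2=o_P(n\|\theta\|^2).\tag{2}$$

As Saha et al. (2017) show, (A1) and (A2) give a weak law for $\|X_1\pm X_2\|^2/d$, so that $X_1'X_2-\|\theta\|^2=o_P(d)$. Together with their signal condition, this implies the hypotheses of both parts. Hence their theorem is a special case, and the sufficiency argument in (a) is the last step of their proof.

If the covariance matrix $\Sigma$ exists, then

$$\operatorname{Var}(X_1'X_2)=\operatorname{tr}\Sigma^2+2\theta'\Sigma\theta\le\operatorname{tr}\Sigma^2+2\|\theta\|^2\sqrt{\operatorname{tr}\Sigma^2}.$$

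So (2) follows from $n\|\theta\|^2/\sqrt{\operatorname{tr}\Sigma^2}\to\infty$. When the eigenvalues are bounded, this lowers the required $\|\theta\|^2$ from order $d$ to any order above $\sqrt d/n$.

Theorem 1 gives high power at a fixed $n$ well beyond (2). We now show that its reach is exact within a broad class of tests. Fix $n$ and finitely many forms

$$f(X_1,\ldots,X_n)=c_0+\sum_{i\le j}c_{ij}X_i'X_j,$$

each having $c_{ij}\ne0$ for some $i<j$. The coefficients $c_{ij}$ do not depend on $d$. A *comparison test* is a possibly randomized test that uses the data only through the signs of these forms. The constant terms and the decision rule may depend on $d$.

Every test that uses only the ranks of the distances $\|X_i\pm X_j\|$, $i<j$, is a comparison test. So are the sign-flip tests based on $\sum_{i<j}X_i'X_j$ and on $S_3$. For $S_3$, the forms are the inner products $Y_i'Y_j$, $i\le j$, computed from all the resamples.

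**Theorem 3.** *Assume that $\theta'\varepsilon_1=O_P(\|\theta\|^2)$, and let $\kappa=\liminf H(\|\theta\|^2)$. The following are equivalent.*

*(i) $\kappa>0$.*

*(ii) For some fixed $n$, some level $\alpha$ comparison test has power with limit inferior greater than $\alpha$.*

*(iii) For every $\beta>0$, there are a fixed $n$ and a level $\alpha$ comparison test whose power has limit inferior at least $1-\beta$.*

*Under (i), for every fixed $n>C\kappa^{-2}\log(e/\alpha)$, the powers of the tests based on $T$ and $S_3$ have limit inferior at least $1-e^{-cn\kappa^2}$.*

This criterion applies to each individual sequence of distributions, rather than to a worst case. Its assumption involves only the noise in the direction of $\theta$. It holds, for instance, when $\Sigma$ exists and its largest eigenvalue is $O(\|\theta\|^2)$.

The next result applies to all tests, including those that know the noise distribution. Parts (a) and (b) show that both terms of (1) have the right order in the worst case. Part (c) is the usual lower bound for normal data (Baraud (2002); Blanchard and Fermanian (2021)), applied conditionally.

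**Theorem 4.** *In (a) and (b), let $\theta\neq0$ and $\alpha,\beta\le1/4$, and put $L=\log\{1/(\alpha\beta)\}$.*

*(a) For each $\kappa\in(0,1/4]$, there is a symmetric noise distribution with $H(\|\theta\|^2)\ge\kappa$ for which a level $\alpha$ test with power at least $1-\beta$ at $\theta$ needs $n\ge L/(100\kappa^2)$.*

*(b) For each $h\ge\|\theta\|^2$, there is a symmetric noise distribution with $H(h)\ge1/2$ for which such a test needs $n\ge hL/(6\|\theta\|^2)$.*

*(c) Let $\varepsilon_1=R\Sigma^{1/2}N+\xi$, where $\Sigma\ne0$, $N\sim N(0,I_d)$ is independent of $(R,\xi)$, $R>0$ and $ER^{-2}\le1$. For every level $\alpha$ test and every $\delta>0$, there is a $\theta$ with $\|\theta\|^2=\delta$ at which the power is at most $\alpha+n\delta/\sqrt{\operatorname{tr}\Sigma^2}$.*

## 4 Analysis of some examples

We begin with a symmetric mixture of $K$ translates of a normal distribution, or of a multivariate $t$ distribution with $\nu\ge1$ degrees of freedom. The scatter matrix $\Sigma\neq0$ and the $K$ centers are arbitrary. This is the model of Theorem 4(c), with $R=1$ or $R^{-2}\sim\chi^2_\nu/\nu$. The Paley–Zygmund inequality gives $P(R\le2)\ge3/16$. Apply Lemma 1(b) to the heaviest component, restricted to $R\le2$. This gives

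$$\Gamma\ge c_K\min\{1,\|\theta\|^2/\sqrt{\operatorname{tr}\Sigma^2}\},$$

where $c_K>0$ depends only on $K$. So, for fixed $K,\alpha,\beta$ with $\alpha+\beta<1$ and all $n$ above a constant, the test attains the optimal order $\sqrt{\operatorname{tr}\Sigma^2}/n$. This includes Cauchy components, however far apart their centers are.

Next, let $\varepsilon_1=N+\xi$, where $\xi$ is independent of $N$ and has a single nonzero coordinate, equal to $\pm d$, with uniformly random position and sign. If the four positions in a tetrad are distinct, the conditional mean of $D^2$ is $4d+8d^2$. Hence $H(5d)\ge(1-6/d)(1-12/25)\ge1/4$ for $d\ge12$. For $n$ above a constant, our test therefore detects signals with $\|\theta\|^2$ of order $d/n$.

In the same example, $P(\|\varepsilon_1-\varepsilon_2\|\ge d)\to1$. So every mixture component $Q$ of fixed weight has $\operatorname{tr}\Sigma_Q\ge\{1/2-o(1)\}d^2$, and hence $\sqrt{\operatorname{tr}\Sigma_Q^2}\ge\{1/2-o(1)\}d^{3/2}$. Theorem 1 thus improves on the covariance benchmark, trimmed or not, by a factor of order $\sqrt d$.

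Finally, we show that the statistic had to be changed. Let $\mathbf 1_d=(1,\ldots,1)'$.

**Theorem 5.** *Let $X_1\sim\frac12N(\theta+\mathbf 1_d,I_d)+\frac12N(\theta-\mathbf 1_d,I_d)$, where $\|\theta\|^2=o(d)$, and let $n$ be fixed. If $\phi$ is continuous and strictly increasing, the power of the test based on $T^d_\phi$ has limit superior at most $\alpha+2/\sqrt{n+1}$. The same bound holds for the sign-flip tests based on $\sum_{i<j}X_i'X_j$ and $\sum_{i<j}X_i'X_j/(\|X_i\|\|X_j\|)$.*

These last two statistics are those of Chen and Qin (2010) and Wang et al. (2015). For the same mixture, Lemma 1(b) gives $\Gamma\ge2^{-10}$ when $\|\theta\|^2\ge3\sqrt d$. So, for large fixed $n$ and signals in the range $3\sqrt d\le\|\theta\|^2=o(d)$, the limiting power of the earlier tests is little above their level. In that range, our test has a type II error that is exponentially small in $n$.

## 5 Concluding remarks

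For i.i.d. symmetric observations, the moment, dependence and signal conditions of Saha et al. (2017) can be replaced by the single condition (2), with the same minimal sample size. More generally, the distribution of one tetrad gives a power guarantee for all $n$ and $d$.

Some limitations remain. The constants in our proofs are large, and we do not claim that the exponent 11 is optimal. Once the distances are known, one evaluation of $T$ takes $O(n^5)$ operations, and its value depends on how the observations are paired. We have not studied its numerical performance. The necessity in Theorem 3 is proved only for comparison tests. We have also not treated the scale invariant tests of Saha et al. (2017), and it would be useful to have a similar theory for their coordinatewise distances.

## Appendix

We use two known inequalities.

*Bonami (1970).* Let $S=\sum_{i<j}c_{ij}a_ia_j$, where the $a_i$ are independent uniform signs and $\sum c_{ij}^2\le1$. Then $E|S|^k\le(k-1)^k$ for every real $k\ge2$.

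*Arcones (1995, Theorem 2).* Let $U$ be a U-statistic of order 8, based on $m>8$ i.i.d. variables, whose symmetric kernel is bounded by 1 in absolute value. Let $\zeta$ be the variance of the conditional mean of the kernel given one argument. Then, for a universal constant $c_2>0$ and all $u>0$,

$$P(|U-EU|\ge u)\le4\exp\{-c_2mu^2/(\zeta+u)\}.\tag{3}$$

**Proof of Lemma 1:** (a) Put $F(x,y)=x'y+f_1(x)+f_2(y)$ and $p=P(|F(\varepsilon_1,\varepsilon_2)|\le h)$. Two applications of the Cauchy–Schwarz inequality show that, with probability at least $p^4$, we have $|F(\varepsilon_i,\varepsilon_j)|\le h$ for all $i\in\{1,2\}$ and $j\in\{3,4\}$. The alternating sum of these four values is $D$.

(b) If all four vectors are drawn from $Q$, then $ED^2=4\operatorname{tr}\Sigma^2$. Markov's inequality gives $H(3\sqrt{\operatorname{tr}\Sigma^2})\ge5\pi^4/9$.

(c) Given $\varepsilon_3$ and $\varepsilon_4$, the tetrad is a difference of two i.i.d. real variables. Let $p_j$ be the probability that one of them falls in $[jh,(j+1)h)$. Conditionally,

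$$P(|D|\le kh)\le\sum_{|i-j|\le k}p_ip_j\le(2k+1)\sum_jp_j^2\le(2k+1)P(|D|\le h).\qquad\square$$

**Proof of Lemma 2:** Fix the data and let $a$ be uniform. Replacing each $(Y_i,Z_i)$ by $s_i(Y_i,Z_i)$, with $s_i=\pm1$, leaves the scales $t$ and the weights $\widehat W_i(t)$ unchanged. It multiplies $B^{(r)}_{ij}$ by $s_is_j$.

The signs $a_{2i}$ are independent of the products $a_{2i-1}a_{2i}$. So, given these products, each of $S_1(a),S_2(a),S_3(a)$ has the form required by Bonami's inequality. The statistic $S_0(a)$ has this form unconditionally. With $k=2+\log(1/\alpha)$, Markov's inequality gives $P(S_r(a)\ge ek)\le e^{-k}$ for each $r$. Hence $P(T(a)\ge ek)\le4e^{-2}\alpha<\alpha$. $\square$

The next lemma is the main step. Let $Y$ be a copy of $Y_1$. For $t\ge0$, define

$$g_t(x)=E\psi_t(x'Y),\qquad w_t(x)=E\chi_t(x'Y),\qquad W_t(x)=E[\chi_t(x'Y)w_t(Y)],$$

$$\eta_t=E|g_t(Y)|,\qquad \lambda_t=E[\psi_t(Y_1'Y_2)W_t(Y_1)W_t(Y_2)].$$

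The function $g_t$ is odd, $w_t$ and $W_t$ are even, and $0\le W_t\le w_t\le1$.

**Lemma 3.** *Let $\theta\ne0$, and read $\|\theta\|^2/0$ as $\infty$. There is a universal constant $c_*>0$ such that, for all $t\ge0$ and $x\in\mathbb R^d$,*

*(a) $\eta_0\ge H(\|\theta\|^2)/3$;*

*(b) $|E[\psi_t(x'Y)W_t(Y)]|\le|g_t(x)|+3\eta_t$;*

*(c) $\lambda_t+52\eta_t^2\ge c_*H^{10}(t)\min\{1,\|\theta\|^2/t\}$.*

**Proof:** Put $v=2\theta$, $\rho=\|v\|^2$, $e=Y-v$ and $Y^\pm=e\pm v$, and use subscripts for independent copies. The vector $e$ is symmetric, so $Y^-\stackrel{\mathcal D}{=}-Y^+$. Also, $b=e_1'e_2$ has the law of $D$.

We have $2g_t(x)=E[\psi_t(x'Y^+)-\psi_t(x'Y^-)]$. Since $\psi_t$ is nondecreasing, the integrand is zero or has the sign of $x'v$. Therefore

$$2|g_t(x)|=E|\psi_t(x'Y^+)-\psi_t(x'Y^-)|.\tag{4}$$

Let $\Omega_t$ be the range of the four numbers $\psi_t((Y_1^\pm)'Y_2^\pm)$. Visit them in the order $(+,+),(+,-),(-,-),(-,+)$. By (4), each of the three steps has expected absolute size $2\eta_t$, so

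$$E\Omega_t\le6\eta_t.\tag{5}$$

The two inner products with equal signs average to $b+\rho$, and the other two average to $b-\rho$. Thus $\Omega_0=2$ whenever $|b|\le\|\theta\|^2<\rho$. Together with (5), this proves (a).

In (b) and (c), the case $t=0$ follows by bounded convergence as $t\downarrow0$. For $t>0$, we divide all vectors by $\sqrt t$. So we may take $t=1$ and drop the subscript.

*Step 1: the weights change little under a shift.* Let $\ell(u)=\min\{1,|u|\}$. We use the elementary bounds $|\psi'|\le1$, $|\psi''|\le1$, $|\chi(r)-\chi(s)|\le\ell(r-s)$ and $\tanh|u|\ge3\ell(u)/4$. The addition formula for $\tanh$ gives

$$|\psi(r)-\psi(s)|=\{1-\psi(r)\psi(s)\}\tanh|r-s|\ge\tfrac38\,\ell(r-s)\{\chi(r)+\chi(s)\}.\tag{6}$$

Substituting this in (4), we obtain

$$\ell(2v'x)\,w(x)\le3|g(x)|.\tag{7}$$

Hence, for every $y$,

$$|W(y+v)-W(y-v)|\le E[\ell(2v'Y)w(Y)]\le3\eta.$$

Let $V=\min\{W(Y^+),W(Y^-)\}$. This is an even function of $e$ with values in $[0,1]$, and

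$$0\le W(Y)-V\le3\eta.\tag{8}$$

Since $V$ is even, (4) gives

$$|E[\psi(x'Y)V]|=\tfrac12\big|E[V\{\psi(x'Y^+)-\psi(x'Y^-)\}]\big|\le|g(x)|.\tag{9}$$

Part (b) follows from (8) and (9).

Now write $W(Y_i)=V_i+\{W(Y_i)-V_i\}$ in the definition of $\lambda$. By (8) and (9), each of the two cross terms is at most $3\eta^2$ in absolute value. The term with both remainders is at most $9\eta^2$ in absolute value. So

$$\lambda\ge E[\psi(Y_1'Y_2)V_1V_2]-15\eta^2.\tag{10}$$

*Step 2: the bias caused by clipping.* With $u_i=v'e_i$, we have $Y_1'Y_2-\rho=b+u_1+u_2$. Averaging over the signs of $e_1$ and $e_2$, and using that $\psi$ is odd, we get

$$E[\psi(Y_1'Y_2-\rho)V_1V_2]=E[\Delta V_1V_2],\qquad\Delta=\frac14\sum_{s_1,s_2=\pm1}s_1s_2\,\psi(b+s_1u_1+s_2u_2).$$

The bounds on $\psi$, $\psi'$ and $\psi''$ show that

$$|\Delta|\le\min\{1,|u_1|,|u_2|,|u_1u_2|\}=\ell(u_1)\ell(u_2).$$

The number $u_1$ is the average of $v'Y_1^+$ and $v'Y_1^-$, so $\ell(u_1)\le\ell(2v'Y_1^+)+\ell(2v'Y_1^-)$. Since $V_1\le w(Y_1^\pm)$, (7) gives $E[\ell(u_1)V_1]\le6\eta$. By independence,

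$$|E[\psi(Y_1'Y_2-\rho)V_1V_2]|\le36\eta^2.\tag{11}$$

Also, (6) gives $\psi(Y_1'Y_2)-\psi(Y_1'Y_2-\rho)\ge\frac38\ell(\rho)\chi(Y_1'Y_2)$. Combining this with (10) and (11),

$$\lambda+51\eta^2\ge\tfrac38\,\ell(\rho)\,E[\chi(Y_1'Y_2)V_1V_2]\ge0.\tag{12}$$

*Step 3: the weights retain enough mass.* Put $q=E\chi(Y_1'Y_2)>0$. We claim that

$$J:=E[\chi(Y_1'Y_2)W(Y_1)W(Y_2)]=E\prod_{k=1}^5\chi(Y_k'Y_{k+1})\ge q^5.\tag{13}$$

This is the inequality of Blakley and Roy (1965), and we recall the standard argument. Relative to the law of $Y$, consider the stationary Markov chain with initial density $w/q$ and transition density $\chi(x'y)/w(x)$. Its first six states have joint density $\prod_{k=1}^5\chi(y_k'y_{k+1})/\{q\prod_{k=2}^5w(y_k)\}$. Thus $J/q$ is the mean of $\prod_{k=2}^5w(y_k)$ under the chain. Applying Jensen's inequality twice gives

$$J/q\ge\exp\{4E[w(Y)\log w(Y)]/q\}\ge q^4.$$

By (8) and (13), the expectation in (12) is at least $q^5-6\eta$.

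Finally, $b$ is the average of the four inner products $(Y_1^\pm)'Y_2^\pm$, so $|\chi(b)-\chi(Y_1'Y_2)|\le2\Omega$. Put $q_0=2H(1)/5$. Since $\chi\ge2/5$ on $[-1,1]$, (5) gives $q\ge q_0-12\eta$.

If $\eta\le q_0^5/384$, then $q\ge q_0/2$ and $q^5-6\eta\ge q_0^5/64$. In this case (12) gives $\lambda+51\eta^2\ge3\ell(\rho)q_0^5/512$. Otherwise, (12) gives $\lambda+52\eta^2\ge\eta^2\ge q_0^{10}/384^2$. In both cases (c) holds with $c_*=384^{-2}(2/5)^{10}$. $\square$

**Proof of Theorem 1:** Since $\Gamma\le1$, a large $C$ ensures that $m>8$. The blocks $(Y_i,Z_i)$ are i.i.d. With $\tau=|Z_7'Z_8|$, define three kernels of eight blocks:

$$K_1=\psi_\tau(Y_1'Y_2)\,\chi_\tau(Y_1'Y_3)\chi_\tau(Y_3'Y_4)\,\chi_\tau(Y_2'Y_5)\chi_\tau(Y_5'Y_6),$$

$$K_2=\psi_\tau(Y_1'Y_3)\psi_\tau(Y_2'Y_3),\qquad K_3=\psi_0(Y_1'Y_3)\psi_0(Y_2'Y_3).$$

Let $U_r$ be the U-statistic obtained by symmetrizing $K_r$. Let $\mu_r$ be its mean and $\zeta_r$ the variance appearing in (3).

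*Means.* The scale $\tau$ has distribution function $H$ and is independent of $Y_1,\ldots,Y_6$. Hence

$$\mu_1=E\lambda_\tau,\qquad\mu_2=Eg_\tau^2(Y_3)\ge E\eta_\tau^2,\qquad\mu_3=Eg_0^2(Y_3)\ge H^2(\|\theta\|^2)/9,$$

where the last bound uses Lemma 3(a).

The quantity $E[H^{10}(\tau)1\{\tau\le h\}]$ is the probability that, among 11 independent copies of $\tau$, the first is a largest one and does not exceed $h$. It is therefore at least $H^{11}(h)/11$. By Lemma 3(c),

$$\mu_1+52\mu_2\ge\frac{c_*}{11}\sup_{h\ge\|\theta\|^2}H^{11}(h)\frac{\|\theta\|^2}h.\tag{14}$$

*Variances.* By convexity, $\zeta_r$ is at most the largest second moment of the conditional mean of $K_r$ given a single block $k$.

Consider $K_2$. If $k\ne2$, we first integrate out block 2, and if $k=2$, we first integrate out block 1. The result is at most $|g_\tau(Y_3)|$ in absolute value. Jensen's inequality gives $\zeta_2\le\mu_2$, and similarly $\zeta_3\le\mu_3$.

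For $K_1$ and $k\notin\{2,5,6\}$, we first integrate out blocks 2, 5 and 6. By Lemma 3(b), the result is at most $|g_\tau(Y_1)|+3\eta_\tau$ in absolute value, and this has $L_2$ norm at most $4\sqrt{\mu_2}$. For $k\in\{2,5,6\}$, we use blocks 1, 3 and 4 instead. So $\zeta_1\le16\mu_2$.

If $\mu_1\ge16\mu_2$, then $\zeta_1\le\mu_1$ and the left side of (14) is at most $5\mu_1$. Otherwise, that side is at most $68\mu_2$. Taking the bound for $\mu_3$ into account, we find a universal $c_1>0$ and a nonrandom $r\in\{1,2,3\}$ such that

$$\mu_r\ge c_1\Gamma\quad\text{and}\quad\zeta_r\le\mu_r.$$

For this $r$, (3) gives

$$P(U_r\le\mu_r/2)\le4\exp(-c_2m\mu_r/6).\tag{15}$$

*Rejection.* Let $\bar B_r$ be the average of $B^{(r)}_{ij}$ over $i<j$. It equals the average of $K_r$ over all index tuples $(i_1,\ldots,i_8)$ with $i_1\ne i_2$ and $i_7\ne i_8$. At most a fraction $\binom82/m$ of these tuples contain a repeated index. So $|\bar B_r-U_r|\le56/m$.

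Since $|B^{(r)}_{ij}|\le1$, we have $S_r\ge\binom m2^{1/2}\bar B_r\ge m\bar B_r/2$ whenever $\bar B_r>0$. Also $m\ge n/3$. Thus, for $C$ large, the event $U_r>\mu_r/2$ implies

$$T\ge S_r\ge c_1n\Gamma/12-28\ge e\{2+\log(1/\alpha)\}.$$

By Lemma 2 and (15), the type II error is at most $4\exp(-c_1c_2n\Gamma/18)$. This is at most $e^{-cn\Gamma}$ for $c=c_1c_2/36$ and $C$ large. For the test based on $S_3$, take $r=3$ throughout. $\square$

**Proof of Theorem 2:** (a) With probability tending to 1, we have $X_i'X_j>0$ for all $i<j$. On this event, every summand of $T^d_\phi$ is positive, and $a$ multiplies the $(i,j)$ summand by $a_ia_j$. So $T^d_\phi(a)<T^d_\phi$ for every nonconstant $a$.

On the same event, $S_0=\binom n2^{1/2}$ and $S_0(a)<S_0$ for nonconstant $a$. The Cauchy–Schwarz inequality gives $S_r(a)\le\binom m2^{1/2}<S_0$ for $r\ge1$ and all $a$. Hence both p-values equal $2^{1-n}\le\alpha$.

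Conversely, by Jensen's inequality, the event that $X_1'X_j\le0$ for all $j\ge2$ has probability at least $P(X_1'X_2\le0)^{n-1}$. On this event, changing the sign of $X_1$ does not decrease $T^d_\phi$. The p-value is then at least $4/2^n$, which exceeds $\alpha$ if $2^{n-2}<1/\alpha$.

(b) It suffices to consider subsequences along which $n$ is constant or tends to infinity. In the first case, (2) implies the condition in (a). In the second, $D$ is an alternating sum of four variables distributed as $X_1'X_2-\|\theta\|^2$. So $\operatorname{med}|D|=o(n\|\theta\|^2)$. It follows that $n\Gamma\to\infty$, and Theorem 1 applies. $\square$

**Proof of Theorem 3:** The last assertion follows from Theorem 1. Since the test based on $S_3$ is a comparison test, (i) implies (iii). Clearly (iii) implies (ii).

Suppose now that (i) fails, and pass to a subsequence along which $H(\|\theta\|^2)\to0$. Let $f$ be one of the forms used by a comparison test, and suppose without loss of generality that $c_{12}\ne0$. Apply Lemma 1(a) conditionally on $\varepsilon_3,\ldots,\varepsilon_n$, and then Lemma 1(c). For every fixed $M>0$, this gives

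$$P\big(|f(\varepsilon_1,\ldots,\varepsilon_n)|\le M\|\theta\|^2\big)\le H^{1/4}\big(4M\|\theta\|^2/|c_{12}|\big)\to0.$$

On the other hand,

$$f(X_1,\ldots,X_n)-f(\varepsilon_1,\ldots,\varepsilon_n)=\sum_{i\le j}c_{ij}(\theta'\varepsilon_i+\theta'\varepsilon_j+\|\theta\|^2)=O_P(\|\theta\|^2).$$

So, with probability tending to 1, each of the finitely many forms has the same sign on the sample as on the null sample $\varepsilon_1,\ldots,\varepsilon_n$. The power along the subsequence is therefore at most $\alpha+o(1)$, and (ii) fails. $\square$

**Proof of Theorem 4:** Let $\mathcal J$ be the sum of the two Kullback–Leibler divergences between the laws of $\varepsilon_1$ and $\theta+\varepsilon_1$. Applying the data processing inequality to the decision of the test gives

$$n\mathcal J\ge(1-\alpha-\beta)\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}\ge\frac12\log\frac9{16\alpha\beta}\ge\frac{3L}8 .$$

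(a) Put $s=2\kappa$ and $r=(1-s)/(1+s)$. Let $P(\varepsilon_1=k\theta)=sr^{|k|}$ for $k\in\mathbb Z$. Then

$$H(0)\ge P(\varepsilon_1=\varepsilon_2)=s(1+r^2)/(1+r)^2\ge\kappa.$$

Also $\mathcal J=2s\log(1/r)\le8s^2=32\kappa^2$, which gives the bound.

(b) Let $\varepsilon_1$ be $\theta/\|\theta\|$ times an $N(0,h/2)$ variable. Then $D/h$ is a product of two independent standard normal variables, so $H(h)\ge P(\chi^2_2\le2)>1/2$. Here $\mathcal J=2\|\theta\|^2/h$, which gives the bound.

(c) Let $\sigma_k$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_k$. Draw $\theta=(\delta/\operatorname{tr}\Sigma^2)^{1/2}\sum_ks_k\sigma_kv_k$ with independent uniform signs $s_k$, so that $\|\theta\|^2=\delta$.

Condition on all the $(R_i,\xi_i)$. Put $M=\sum_iR_i^{-2}$ and $x=M\delta/\sqrt{\operatorname{tr}\Sigma^2}$. Under $H_0$, the likelihood ratio of the mixture has second moment

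$$\prod_k\cosh(M\delta\sigma_k/\operatorname{tr}\Sigma^2)\le e^{x^2/2}.$$

So the conditional total variation distance is at most $\min\{1,(e^{x^2/2}-1)^{1/2}\}\le x$. Since $EM\le n$, the power averaged over $\theta$ is at most $\alpha+n\delta/\sqrt{\operatorname{tr}\Sigma^2}$. $\square$

**Proof of Theorem 5:** Write $X_i=\theta+\xi_i\mathbf 1_d+N_i$, where the $\xi_i$ are independent uniform signs. Then $X_i'X_j/d\to\xi_i\xi_j+1\{i=j\}$ in probability. So, for every $a$,

$$T^d_\phi(a)\xrightarrow{P}\frac{\phi(\sqrt6)-\phi(\sqrt2)}{n(n-1)}\Big\{\Big(\sum_ia_i\xi_i\Big)^2-n\Big\}.$$

The other two statistics, after the first is divided by $d$, converge to positive multiples of the same expression.

Let $G(k)=P(|\sum_i\xi_i|>k)$. With probability tending to 1, each p-value is at least $G(|\sum_i\xi_i|)$. Let $k_0$ be the smallest nonnegative integer with $G(k_0)\le\alpha$. The limit superior of the power is then at most

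$$P\Big(\Big|\sum_i\xi_i\Big|\ge k_0\Big)\le\alpha+2^{1-n}\binom n{\lfloor n/2\rfloor}\le\alpha+\frac2{\sqrt{n+1}}.\qquad\square$$
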